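\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\TId}{T^{\mathrm{Id}}_N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence Times of Gradient Descent for\\ Deep Matrix Factorization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a deep factorization of a symmetric matrix, started at a small multiple of the identity, learns large eigenvalues before small ones. Chou, Gieshoff, Maly and Rauhut quantified this by an explicit iteration count for each eigenvalue. We prove their main theorem from one telescoping inequality that holds along the whole trajectory and for eigenvalues of either sign. The proof keeps their constants and allows a larger step size. It also reduces their discretization term from a power of the initialization scale to a logarithm. The printed theorem needs two corrections, a sign and the count for non-negative eigenvalues below the initialization level, and we show that both are necessary. We also give short arguments for the companion results on perturbed initialization and effective rank.
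\end{abstract}

\section{Introduction}

Deep linear networks are among the few models in which the implicit bias of gradient descent can be followed step by step. Their product matrix picks up the spectrum of the target in order of size, so that early iterates are close to matrices of low rank. To turn this into a stopping rule one needs to know when each eigenvalue is learned. Chou, Gieshoff, Maly and Rauhut \cite{CGMR} answered this question for every depth. The purpose of this article is to obtain their answer by a much shorter argument.

The setting is as follows. Let $N\ge2$, and let $\Wh=V\Lambda V^\top\in\mathbb{R}^{n\times n}$ with $V$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Write $W=W_N\cdots W_1$. Gradient descent on $\frac12\|W-\Wh\|_F^2$ with step size $\eta$ is the iteration
\begin{equation}\label{eq:GD}
W_j(k+1)=W_j(k)-\eta\,\big[(W_N\cdots W_{j+1})^\top(W-\Wh)(W_{j-1}\cdots W_1)^\top\big](k),\qquad j=1,\dots,N.
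\end{equation}
The initialization has scale $\alpha>0$, and we put $M=\max\{\alpha,\|\Wh\|^{1/N}\}$.

\subsection{Contribution and Outline}

To an eigenvalue $\lambda$ we attach
\[
\rho=\lambda_+^{1/N},\qquad f(x)=x^{N-1}(\lambda-x^N),\qquad \tau(\mu)=\int_\alpha^\mu\frac{dx}{f(x)},
\]
where $\mu>0$ lies on the same side of $\rho$ as $\alpha$. Thus $\tau(\mu)$ is the time the flow $y'=f(y)$ takes from $\alpha$ to $\mu$. It is called $T_N^+(\lambda,\mu,\alpha)$ in \cite{CGMR}; its closed form is in Appendix~\ref{app:sign}. For $\lambda>0$ we also set
\[
c_N=\frac{N-1}{2N-1},\qquad \zeta=(c_N\lambda)^{1/N},\qquad q=1-\eta N\zeta^{2N-2},\qquad s_N=\big\lceil(\zeta/\alpha)^{N-1}\big\rceil .
\]
In this notation the iteration count of \cite{CGMR} is
\begin{equation}\label{eq:TId}
\TId(\lambda,\eps,\alpha,\eta)=\left\{
\begin{array}{lll}
\frac{1}{\eta|\lambda|}\int_\eps^\alpha x^{1-N}\,dx & \text{if }\lambda<0, & \text{(a)}\\[4pt]
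0 & \text{if }\lambda\ge0,\ \rho<\eps, & \text{(b)}\\[4pt]
\frac1\eta\tau(\rho+\eps) & \text{if }\eps\le\rho<\alpha, & \text{(c)}\\[4pt]
\frac{1}{|\ln q|}\ln\frac{\rho-\alpha}{\eps} & \text{if }\eps\le\rho,\ \zeta<\alpha\le\rho, & \text{(d)}\\[4pt]
\frac1\eta\tau(\rho-\eps)+s_N & \text{if }\alpha\le\zeta,\ \rho-\zeta<\eps\le\zeta, & \text{(e)}\\[4pt]
\frac1\eta\tau(\zeta)+s_N+\frac{1}{|\ln q|}\ln\frac{\rho-\zeta}{\eps} & \text{otherwise.} & \text{(f)}
\end{array}\right.
\end{equation}

\textbf{I. Recovery of positive eigenvalues:} Our main subject is \cite[Theorem 1.1]{CGMR}, which we prove in the following form.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $\alpha,\eps>0$. Run \eqref{eq:GD} from $W_1(0)=\dots=W_N(0)=\alpha I$ with
\begin{equation}\label{eq:step}
0<\eta<\frac{1}{NM^{2N-2}}.
\end{equation}
Then $W(k)\to V\Lambda_+V^\top$, and $E(k)=V^\top W(k)V-\Lambda_+$ is diagonal. For $\lambda=\lambda_i$, put $\delta=\eps N\lambda^{1-1/N}$ if $\lambda>0$ and $\delta=\eps^N$ if $\lambda\le0$.
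\begin{enumerate}
\item[(i)] If $\lambda<0$ or $\lambda\ge\alpha^N$, then
\[
|E_{ii}(k)|\le\delta\qquad\text{for all }k\ge\TId(\lambda,\eps,\alpha,\eta).
\]
This remains true when $s_N$ is lowered to $1+(N-1)\ln(\zeta/\alpha)$.
\item[(ii)] If $0\le\lambda<\alpha^N$, then $|E_{ii}(k)|\le\mu^N-\lambda$ for every $\mu>\rho$ and all $k\ge\tau(\mu)/\eta$. In particular,
\[
|E_{ii}(k)|\le\delta\qquad\text{for all }k\ge\tfrac1\eta\,\tau\big((\lambda+\delta)^{1/N}\big).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:identical} contains the entire proof.

\begin{remark}
Theorem~\ref{thm:main} is stronger than the original in two respects. The step size condition in \cite{CGMR} has $3N-2$ in place of $N$. Moreover, the term $s_N$, which \cite[Remark 1.2]{CGMR} suspects to be caused by the proof, becomes logarithmic.

It also contains two corrections. First, for $N\ge3$ the printed closed form of the flow time has a wrong sign, and we use the flow time itself. Second, \cite{CGMR} asserts the bound in (i) also for $0\le\lambda<\alpha^N$. There it fails for all small $\eta$, unless it already holds at $k=0$, in which case (ii) gives it too. The time in (ii) is the optimal replacement as $\eta\to0$. The choice $\mu=\rho+\eps$ shows what is true at the printed time (c). Appendix~\ref{app} proves these statements.
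\end{remark}

\textbf{II. Recovery of arbitrary eigenvalues:} Negative eigenvalues are learned as well once one factor is perturbed. H\"older's inequality reduces the rate to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:pert}
Let $N\ge2$, $\eps>0$, $0<\beta<\alpha$, and let $c\in(1,2)$ solve $(c-1)c^{N-1}=1$. Run \eqref{eq:GD} from $W_1(0)=(\alpha-\beta)I$ and $W_2(0)=\dots=W_N(0)=\alpha I$ with $0<\eta<1/(9N(cM)^{2N-2})$. Then $E(k)=V^\top W(k)V-\Lambda$ is diagonal and each $|E_{ii}(k)|$ tends monotonically to $0$. In particular, $|E_{ii}(k)|\le\alpha^N$ if $0\le\lambda_i<\alpha^N$, and $|E_{ii}(k)|\le2\alpha^N$ if $-\alpha^N\le\lambda_i<0$. If $|\lambda_i|\ge\alpha^N$, then $|E_{ii}(k)|\le\eps N|\lambda_i|^{1-1/N}$ for all
\[
k\ge\begin{cases}\TId(\lambda_i,\eps,\alpha-\beta,\eta)&\text{if }\lambda_i>0,\\
K+\TId(|\lambda_i|,\eps,\beta,\eta)_+&\text{if }\lambda_i<0,\end{cases}
\qquad\text{where } K=\left\lceil\frac{\alpha}{\eta\beta^{N-1}(|\lambda_i|-\beta^N)}\right\rceil .
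\]
\end{theorem}

This is \cite[Theorem 1.3]{CGMR} without the restriction $\beta<(c-1)\alpha$ and with a smaller $K$. We count a negative value of $\TId$ as zero, and the argument $\alpha-\beta$ corrects the printed $\alpha$; see Appendix~\ref{app:pert}. The proof is in Section~\ref{sec:perturbed}.

\medskip
\textbf{III. Implicit bias towards low rank:} Section~\ref{sec:bias} deduces the effective rank plateaus of \cite[Theorem 3.5]{CGMR} in a few lines. Section~\ref{sec:discussion} discusses the scope of the method.

\subsection{Related Work}

The closest work is \cite{CGMR}. Its proof establishes monotonicity in four cases and solves the scalar flow. Two inductions then compare the iterates with the flow and with a delayed copy of it. This comparison needs a convex flow, so it is set up separately in three regimes, with an auxiliary equation for $\lambda<0$. Lemma~\ref{lem:clock} below replaces all of these comparisons. We know of no other proof of the bounds \eqref{eq:TId}; the recent stability analysis of Wang and Chou \cite{WC} takes them from \cite{CGMR}.

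The reduction to scalar dynamics is standard \cite{SMG,BHL,NS,GSD}. The identity in Lemma~\ref{lem:mono} is taken from Nar and Sastry \cite[Lemmas 3 and 4]{NS}, who prove convergence to the positive part for $\alpha=1$. It also handles the final geometric phase in \cite{CGMR}, and we use it there in the same way. The rate in \cite{NS} uses one contraction factor for the whole trajectory. For small $\alpha$ this gives order $\alpha^{1-N}\ln(1/\eps)$ iterations, which is too weak for \eqref{eq:TId}. Discrete rates for $N=2$ appear in \cite{GBL,GSD}.

Measuring a recursion by $\int dx/f$ is a known device. It underlies the variable drift theorem, see \cite{Len}, and the discrete Bihari--LaSalle inequality \cite[Appendix C]{BGJ}. When the speed grows along the orbit, the usual estimate loses a factor in the time \cite[Lemma 12]{OSSW}, which \eqref{eq:TId} does not allow. We pay an additive logarithm instead. Logarithmic corrections of this kind are familiar from the asymptotics of iterated maps \cite[Chapter 8]{dB}. Our contribution is the exact inequality \eqref{eq:key} and the observation that it yields the theorem.

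\subsection{Notation}

We write $a_+=\max\{a,0\}$, applied entrywise to $\Lambda$, and $\ln_+a=(\ln a)_+$. We set $\ln0=-\infty$. Iteration numbers $k$ are non-negative integers. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A subscript, as in $\tau_\lambda$, indicates the eigenvalue when several are involved.

\section{The Dynamics of Gradient Descent}

If the matrices $D_j(k)=V^\top W_j(k)V$ are all diagonal, then \eqref{eq:GD} reads
\begin{equation}\label{eq:diag}
D_j(k+1)=D_j(k)+\eta\Big(\Lambda-\prod_{l}D_l(k)\Big)\prod_{l\ne j}D_l(k).
\end{equation}
By induction, the $D_j(k)$ stay diagonal under both initializations, and factors that start equal stay equal. So $E(k)$ is diagonal, and we may treat one eigenvalue $\lambda=\lambda_i$ at a time.

\subsection{Identical Initialization}\label{sec:identical}

Assume \eqref{eq:step}. The common $i$-th diagonal entry $d(k)$ of the factors satisfies
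\begin{equation}\label{eq:scalar}
d(k+1)=d(k)+\eta f(d(k)),\qquad d(0)=\alpha,\qquad E_{ii}(k)=d(k)^N-\rho^N .
\end{equation}
If $\alpha=\rho$, the error vanishes for all $k$. We therefore assume $\alpha\neq\rho$, and denote by $J$ the interval between $\alpha$ (included) and $\rho$ (excluded).

\begin{lemma}\label{lem:mono}
For every $k$, the iterate $d(k+1)$ lies strictly between $d(k)$ and $\rho$.
\end{lemma}

\begin{proof}
We have $f(x)=(\rho-x)h(x)$, and hence
\begin{equation}\label{eq:contract}
\rho-d(k+1)=\big(1-\eta h(d(k))\big)\big(\rho-d(k)\big),\qquad
h(x)=\begin{cases}x^{N-1}\sum_{j=0}^{N-1}\rho^jx^{N-1-j}&\text{if }\lambda\ge0,\\ x^{N-2}(x^N+|\lambda|)&\text{if }\lambda<0.\end{cases}
\end{equation}
On $J\subset(0,M]$ we have $0<\eta h\le\eta NM^{2N-2}<1$. The claim follows by induction.
\end{proof}

The next lemma is the core of the proof. The flow time, corrected by a logarithm, gains at least one unit in every step.

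\begin{lemma}\label{lem:clock}
For $\mu\in J$ let
\[
\Phi(\mu)=\frac{\tau(\mu)}{\eta}+(N-1)\ln_+\frac{\mu}{\alpha}.
\]
If $k\ge\Phi(\mu)$, then $|d(k)-\rho|\le|\mu-\rho|$.
\end{lemma}

\begin{proof}
Let $x$ and $x'=x+\eta f(x)$ be consecutive iterates, and put $R=\max\{1,x'/x\}^{N-1}$. For $y$ between $x$ and $x'$, Lemma~\ref{lem:mono} shows that $\lambda-y^N$ has the sign of $\lambda-x^N$ and is no larger in modulus. Thus $0<f(y)/f(x)\le(y/x)^{N-1}\le R$, and
\begin{equation}\label{eq:key}
\Phi(x')-\Phi(x)=\frac{1}{x'-x}\int_x^{x'}\frac{f(x)}{f(y)}\,dy+\ln R\ \ge\ \frac1R+\ln R\ \ge\ 1 .
\end{equation}
Since $\Phi(\alpha)=0$, summation gives $\Phi(d(k))\ge k\ge\Phi(\mu)$. On $J$ the function $f$ has the sign of $\rho-\alpha$, so $\Phi$ increases strictly as its argument moves from $\alpha$ towards $\rho$. Hence $d(k)$ is at least as close to $\rho$ as $\mu$ is.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

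Lemma~\ref{lem:clock} applies to $\mu$ arbitrarily close to $\rho$. So $d(k)\to\rho$, that is, $W(k)\to V\Lambda_+V^\top$.

\emph{Let $\alpha>\rho$.} For every $\mu>\rho$ we have $\rho<d(k)\le\mu$ once $k\ge\tau(\mu)/\eta$. This is Lemma~\ref{lem:clock} if $\mu\le\alpha$, and it holds for all $k$ if $\mu>\alpha$. Part (ii) follows. So does case (a) of (i), by taking $\mu=\eps$, because for $\lambda<0$ and $\eps\le\alpha$
\[
\tau(\eps)=\int_\eps^\alpha\frac{dx}{x^{N-1}(x^N+|\lambda|)}\le\frac1{|\lambda|}\int_\eps^\alpha x^{1-N}dx .
\]

\emph{Let $\alpha<\rho$.} Now $|E_{ii}(k)|\le\min\{\rho^N,\,N\rho^{N-1}(\rho-d(k))\}$. If $\eps\ge\rho/2$ or $\eps\ge\rho-\alpha$, this is at most $\delta$ for all $k$. So let $\eps<\min\{\rho/2,\rho-\alpha\}$ and $k\ge\TId$. It suffices to show $\rho-d(k)\le\eps$. Since $\zeta\ge\rho/\sqrt3>\eps$, we are in case (d), in case (e), or in case (f) with $\alpha\le\zeta\le\rho-\eps$.

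We use two estimates. From $1+\ln z\le z$ with $z=(\zeta/\alpha)^{N-1}$ we get
\begin{equation}\label{eq:escape}
\lceil\Phi(\mu)\rceil\le\frac{\tau(\mu)}\eta+1+(N-1)\ln\frac\zeta\alpha\le\frac{\tau(\mu)}\eta+s_N\qquad\text{for }\alpha\le\mu\le\zeta .
\end{equation}
From \eqref{eq:contract} and $h\ge N\zeta^{2N-2}$ on $[\zeta,\rho]$ we get
\begin{equation}\label{eq:tail}
\rho-d(k)\le q^{\,k-k_0}\big(\rho-d(k_0)\big)\qquad\text{if }d(k_0)\ge\zeta\text{ and }k\ge k_0 .
\end{equation}
Case (d) is \eqref{eq:tail} with $k_0=0$. Case (e) is Lemma~\ref{lem:clock} and \eqref{eq:escape} with $\mu=\rho-\eps$. In case (f) take $k_0=\lceil\Phi(\zeta)\rceil$. Then $d(k_0)\ge\zeta$ by Lemma~\ref{lem:clock}, and $k-k_0\ge\frac1{|\ln q|}\ln\frac{\rho-\zeta}{\eps}\ge0$ by \eqref{eq:escape}. So \eqref{eq:tail} gives $\rho-d(k)\le\eps$. The term $s_N$ entered only through the last inequality of \eqref{eq:escape}, so it may be lowered as claimed. \qed

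\begin{remark}\label{rem:lower}
Up to the level $\zeta$, Lemma~\ref{lem:clock} loses only the logarithm:
\begin{equation}\label{eq:lower}
d(k)\le\mu\qquad\text{if }\alpha\le\mu\le\zeta\text{ and }k\le\tau(\mu)/\eta .
\end{equation}
Indeed, $f'(x)=(N-1)x^{N-2}(\lambda-x^N)-Nx^{2N-2}$ is non-negative on $[0,\zeta]$. Let $j$ be the last index with $d(j)\le\mu$. Each of the first $j$ steps contributes at most $\eta$ to the integral $\tau(\mu)$, and $[d(j),\mu]$ contributes less than $\eta$. Hence $k<j+1$.

The formula for $f'$ and \eqref{eq:step} also show that $g(x)=x+\eta f(x)$ is increasing on $[0,\rho]$. We use this below.
\end{remark}

\subsection{Perturbed Identical Initialization}\label{sec:perturbed}

Assume the hypotheses of Theorem~\ref{thm:pert}. Let $u$ and $v$ be the $i$-th diagonal entries of $D_1$ and of $D_2=\dots=D_N$, so that $u(0)=\alpha-\beta$ and $v(0)=\alpha$. Put $p=uv^{N-1}$; then $E_{ii}=p-\lambda$. With a prime marking the next iterate, \eqref{eq:diag} becomes
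\begin{equation}\label{eq:uv}
u'=u+\kappa v,\qquad v'=v+\kappa u,\qquad\text{where }\kappa=\eta v^{N-2}(\lambda-p).
\end{equation}
In particular $v'\pm u'=(1\pm\kappa)(v\pm u)$. Tracking $v-u$ and $v^2-u^2$, and reflecting $u$ after it has been driven below zero, are ideas from \cite[Section 2.2]{CGMR}. The following lemma and \eqref{eq:holder} replace the case analysis of \cite[Appendix D]{CGMR}.

\begin{lemma}\label{lem:pert}
In every step $|u|<v$, $|\kappa|<1$, and $\lambda-p'=(1-\theta)(\lambda-p)$ for some $\theta$ with $\frac12\eta v^{2N-2}\le\theta<1$.
\end{lemma}

\begin{proof}
We carry along the conditions $|u|<v$, $v^2-u^2\le M^2$ and $|p|\le M^N$, which hold initially. Under these conditions $z=v^2/M^2$ satisfies $(z-1)z^{N-1}\le p^2/M^{2N}\le1$. Hence $z\le c$, so $v\le cM$ and $|\kappa|\le2/(9N)$. The identities for $v'\pm u'$ show that the first two conditions persist. With $w=v'/v=1+\kappa u/v$ we compute
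\[
p'-p=\kappa v^Nw^{N-1}+uv^{N-1}(w^{N-1}-1)=\kappa v^NB,\qquad B=w^{N-1}+\frac{u^2}{v^2}\sum_{j=0}^{N-2}w^j .
\]
As $|w-1|\le2/(9N)$, we have $7/9\le B\le Ne^{2/9}$. So $\theta=\eta v^{2N-2}B$ has the stated properties. Thus $p'$ lies between $p$ and $\lambda$, and the third condition persists too.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:pert}}

\emph{Convergence.} By Lemma~\ref{lem:pert}, $p$ moves monotonically from $p(0)\in(0,\alpha^N)$ towards $\lambda$ without crossing it. This gives the bounds for small $|\lambda|$. The lemma also gives $p\to\lambda$ whenever $\inf_k v(k)>0$. For $\lambda\ge0$, a limit other than $\lambda$ would be positive, and then $v^N\ge p$ would be bounded away from $0$, a contradiction. For $\lambda<0$ we have $-1<\kappa<0$ throughout. So $v-u\ge\beta$ and $v'\ge\min\{v,v-u\}$, which gives $v\ge\beta$ in every step.

\emph{Rate for $\lambda\ge\alpha^N$.} Here $u,v>0$ and $\kappa\ge0$. H\"older's inequality gives
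\begin{equation}\label{eq:holder}
(p')^{1/N}=(u+\kappa v)^{1/N}(v+\kappa u)^{1-1/N}\ge p^{1/N}+\kappa\,v^{1/N}u^{1-1/N}=g(p^{1/N}).
\end{equation}
Let $d$ follow the recursion in \eqref{eq:scalar} from $d(0)=\alpha-\beta\le p(0)^{1/N}$. Since $g$ increases on $[0,\rho]$, induction gives $d(k)^N\le p(k)\le\lambda$. Now apply Theorem~\ref{thm:main}(i) to $d$.

\emph{Rate for $\lambda\le-\alpha^N$.} Suppose that $p(K)>-\beta^N$. Then each of the first $K$ steps lowers $u$ by $\eta v^{N-1}(p-\lambda)\ge\eta\beta^{N-1}(|\lambda|-\beta^N)$. Hence $u(K)\le-\beta$ and $p(K)\le-\beta^N$, a contradiction. So $\beta^N\le-p(k)\le|\lambda|$ for all $k\ge K$. The pair $(-u,v)$ solves \eqref{eq:uv} with target $|\lambda|$, and the preceding comparison applies to it from time $K$ on, with $d(0)=\beta$. \qed

\section{Implicit Bias of Gradient Descent}\label{sec:bias}

Let $r(A)=\|A\|_*/\|A\|$ be the effective rank, and let $\Wh_L$ be a best rank-$L$ approximation of $\Wh$. A plateau of $r(W(k))$ occurs when the first $L$ eigenvalues have been learned and the others are still small.

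\begin{theorem}\label{thm:rank}
In the setting of Theorem~\ref{thm:main}, let $\lambda_1\ge\dots\ge\lambda_n\ge0$, $1\le L<n$, $\eps\in(0,1)$, $\eps'\in(0,c_N)$ and $\alpha^N\le\eps'\lambda_{L+1}$. If
\[
\max_{\ell\le L}\TId\Big(\lambda_\ell,\frac{\eps\lambda_\ell^{1/N}}{4N},\alpha,\eta\Big)\le k\le\frac1\eta\,\tau_{\lambda_{L+1}}\big((\eps'\lambda_{L+1})^{1/N}\big),
\]
then
\[
\big|r(W(k))-r(\Wh_L)\big|\le\frac\eps3\,r(\Wh_L)+\frac{4}{3\lambda_1}\sum_{\ell>L}\min\big\{\eps'\lambda_{L+1},\,\max\{\lambda_\ell,\alpha^N\}\big\}.
\]
\end{theorem}

\begin{proof}
The eigenvalues of $W(k)$ are $w_\ell=d_{\lambda_\ell}(k)^N$. Lemma~\ref{lem:mono} gives $0<w_\ell\le\max\{\lambda_\ell,\alpha^N\}$, and Theorem~\ref{thm:main} gives $w_\ell\ge(1-\eps/4)\lambda_\ell$ for $\ell\le L$. Hence $(1-\eps/4)\lambda_1\le\|W(k)\|\le\lambda_1$. The ratio of $\sum_{\ell\le L}w_\ell/\|W(k)\|$ to $r(\Wh_L)$ therefore lies between $1-\eps/4$ and $(1-\eps/4)^{-1}\le1+\eps/3$.

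For $\ell>L$ we have $g_{\lambda_\ell}\le g_{\lambda_{L+1}}$ on $[0,\lambda_{L+1}^{1/N}]$, where $g_{\lambda_{L+1}}$ is increasing. Induction on the iteration number gives $w_\ell\le w_{L+1}$, and \eqref{eq:lower} gives $w_{L+1}\le\eps'\lambda_{L+1}$. Dividing by $\|W(k)\|\ge3\lambda_1/4$ and summing over $\ell>L$ completes the proof.
\end{proof}

The estimate of \cite[Theorem 3.5]{CGMR} follows by using the first entry of the minimum when $\eps'\lambda_\ell>\alpha^N$ and the second entry otherwise.

\section{Discussion}\label{sec:discussion}

The inequality \eqref{eq:key} uses only two facts: the iterates do not overshoot, and $|f(x)|/x^{N-1}$ does not increase along their path. Convexity of the flow plays no role. Its inflection point $\zeta$ appears in the proof of Theorem~\ref{thm:main} only because \eqref{eq:TId} is written in terms of it. For $\lambda>\alpha^N$ and $\eps<\rho-\alpha$, Lemma~\ref{lem:clock} offers the single alternative count
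\[
\frac1\eta\int_\alpha^{\rho-\eps}\frac{dx}{x^{N-1}(\lambda-x^N)}+(N-1)\ln\frac{\rho-\eps}{\alpha}.
\]
Gradient descent thus trails gradient flow by at most $(N-1)\ln(\rho/\alpha)$ iterations, for every accuracy and every step size satisfying \eqref{eq:step}. Like \cite{CGMR}, we depend on the decoupling \eqref{eq:diag}, so initializations that do not commute with $\Wh$ are not covered.

\appendix
\section{Comparison with the Printed Statements}\label{app}

This appendix shows that our corrections to \cite{CGMR} are necessary. The proofs above do not use it. All examples have $n=1$.

\subsection{The closed form of the flow time}\label{app:sign}

Let $\lambda>0$. In \cite{CGMR} the quantity $T_N^+$ is written as $U(\mu)-U(\alpha)$ and is identified with the flow time in Lemma 2.5 there. So $U$ has to be a primitive of
\[
\frac1{f(x)}=\frac1\lambda\Big(x^{1-N}+\frac{x}{\lambda-x^N}\Big).
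\]
For $N=2$ this gives $U(x)=-\frac1{2\lambda}\ln|\lambda/x^2-1|$, in agreement with \cite{CGMR}. For $N\ge3$ and $\omega=e^{2\pi i/N}$, the expansion $\frac{z}{z^N-1}=\frac1N\sum_{\ell=1}^N\frac{\omega^{2\ell}}{z-\omega^\ell}$ gives
\[
U(x)=-\frac{\lambda^{2/N-2}}{N}\sum_{\ell=1}^N\operatorname{Re}\Big(\omega^{2\ell}\ln\big(\omega^\ell-x/\rho\big)\Big)-\frac{1}{\lambda(N-2)x^{N-2}} .
\]
The printed formula lacks the first minus sign.

Without that sign the theorem fails. Take $N=3$, $\lambda=1$, $\alpha=0.1$, $\eps=0.27$ and $\eta=10^{-4}$. This is case (e), with $s_3=55$. The printed count is at most $10^4\int_{0.1}^{0.73}(x^{-2}-x)\,dx+55<83800$. However, $\tau(0.57)\ge\int_{0.1}^{0.57}(x^{-2}+x)\,dx>8.4$. By \eqref{eq:lower}, the error at $k=84000$ is at least $1-0.57^3>0.81=\delta$.

\subsection{Eigenvalues below the initialization level}

Let $0\le\lambda<\alpha^N$ and $\mu=(\lambda+\delta)^{1/N}$. If $\mu\ge\alpha$, then $\tau(\mu)\le0$, and Theorem~\ref{thm:main}(ii) gives $|E(k)|\le\delta$ for all $k$.

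Now let $\mu<\alpha$, and fix $0\le t<\tau(\mu)$. By convergence of Euler's method, $d(\lceil t/\eta\rceil)\to y(t)>\mu$ as $\eta\to0$, where $y'=f(y)$ and $y(0)=\alpha$. So $E(\lceil t/\eta\rceil)>\delta$ for all small $\eta$, and the constant $\tau(\mu)$ in (ii) cannot be lowered. The printed counts correspond to $t=0$ in case (b) and to $t=\tau(\rho+\eps)_+$ in case (c). Both values are smaller than $\tau(\mu)$, the second because $(\rho+\eps)^N>\rho^N+N\rho^{N-1}\eps=\mu^N$.

For a concrete instance take $N=2$, $\lambda=1$, $\alpha=2$, $\eps=0.99$ and $\eta=0.01$. Then $\TId<1$, but $E(1)=1.94^2-1>1.98=\delta$.

\subsection{The perturbed initialization}\label{app:pert}

For $\lambda\ge\alpha^N$, \cite[Theorem 1.3]{CGMR} states the count $\TId(\lambda,\eps,\alpha,\eta)$, although its proof compares with a sequence started at $\alpha-\beta$. Take $\lambda=(\alpha+\eps)^N$ with $\eps$ small. That count is then $0$ by case (d), while $|E(0)|\ge\beta\alpha^{N-1}>\delta$. So the argument $\alpha$ cannot be kept.

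For $\lambda\le-\alpha^N$ and $\beta<(c-1)\alpha$, the term printed in place of our $K$ is
\[
T_0=\frac{\alpha}{\eta\,(\gamma\beta|\lambda|^{1/N})^{N-1}\big(|\lambda|^{1/N}-\frac{\beta}{c-1}\big)},\qquad\gamma=1-\frac{2(c-1)}{9N}.
\]
Let $A$ be the fraction with $K=\lceil A\rceil$ in Theorem~\ref{thm:pert}. Since $|\lambda|^{1-1/N}\beta/(c-1)\ge\beta^N$, we have $T_0\ge A/\gamma$. Also $A\ge\alpha/(\beta\eta M^{2N-2})\ge9N/(c-1)$. Hence $T_0\ge A+(1-\gamma)A\ge A+2>K$.

\end{document}
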